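\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsthm,amsmath,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}

\title{Super-Level-Set Regression: A Short Proof of\\ Surrogate Convergence via Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
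\maketitle

\begin{abstract}
Minimizing the volume of a prediction region under a conditional coverage constraint requires optimizing through a conditional quantile. Braun, Jordan and Bach replace this problem by a surrogate that averages the volume over a shrinking window of quantiles. Their main theorem says that the surrogate converges uniformly to the target objective and that limit points of its minimizers are optimal. We give a shorter proof. The event that the score falls in the window is independent of the covariates, and the surrogate is the mean volume given this event. Since the regions are nested, it is enough to look at the two ends of the window. This yields a signed error bound that implies the original one, and the statement about minimizers follows in one line. Separately, we show that a uniformity left implicit in the original hypotheses cannot be dropped in general, but can be dropped when convergence in the function class implies pointwise convergence.
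\end{abstract}

\section{Introduction}

A prediction region for a response $Y\in\cY\subseteq\R^d$ should be small, and it should contain $Y$ with a prescribed probability $\tau$ given the covariates $X\in\cX$. In \emph{super-level-set regression} \citep{braun2026}, the region is a sub-level set of a learned function $G(X,\cdot)$, cut at the conditional $\tau$-quantile of the score $G(X,Y)$. This threshold moves with $G$, which makes the expected volume $J(G)$ hard to minimize. The method therefore uses a surrogate $J_n(G)$. It keeps the observations whose score lies between two conditional quantiles close to level $\tau$, and charges each of them the volume of the region cut at its own score.

The main theorem of \citet[Proposition 3.1]{braun2026} justifies this replacement. Its proof writes $J_n$ as an integral against the conditional law of the score, bounds the integral of the absolute error, controls the quantile function through the inverse function theorem, and ends with a separate limiting argument for the values of $J_n$ at its minimizers.

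Our starting point is that the window has the same probability for every value of $X$. Keeping only the observations in the window therefore leaves the law of $X$ unchanged. Each retained observation is charged a volume between those of the inner and outer regions of the window, and these two volumes depend on $X$ alone. Averaging this comparison proves the theorem.

\paragraph{Summary of contributions.}
\begin{itemize}[itemsep=0mm,topsep=0mm,leftmargin=5mm]
\item We prove both conclusions of the theorem in a few lines, under the hypotheses used in the original proof and with a bound that implies the original rate (Proposition~\ref{prop:main}). The proof uses no lemma and no other result of this paper.
\item We examine the weaker reading of those hypotheses in which the local bounds hold on arbitrary neighborhoods. The theorem is then false for a general metric on the function class (Proposition~\ref{prop:counter}), and true for any metric that makes point evaluations continuous (Proposition~\ref{prop:local}).
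\end{itemize}

\section{Related work}

\paragraph{Minimum-volume prediction regions.}
The surrogate and the convergence theorem are due to \citet{braun2026}, whose proof is the only earlier one we know of. \citet{bach2025} studies a loss that averages over all coverage levels. The volume of a level set, viewed as a nondecreasing function of its probability, is the mass-volume curve of \citet{clemencon2018}. Building on \citet{scott2006}, \citet{lebars2025} bound the excess volume of a learned region by comparing it with optimal regions at nearby coverage levels. Our comparison is of the same kind, although theirs concerns sampling error and marginal coverage.

\paragraph{Averages of quantiles.}
The mean of a quantile function over an interval is known as the range value-at-risk \citep{cont2010}. For a continuous law it is the expectation given that the variable falls between two quantiles, and it always lies between these quantiles \citep[Eqs.~(2.2) and (2.3)]{fissler2020}. We apply this elementary inequality to volumes.

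\paragraph{Conditional ranks and convergence of minimizers.}
The independence we use is an instance of the conditional probability integral transform \citep{rosenblatt1952}, which also underlies distributional conformal prediction \citep{chernozhukov2021}. The passage from a uniform error bound to near-optimality of minimizers is the usual one in M-estimation \citep[Section 5.2]{vandervaart1998}. The proof of Proposition~\ref{prop:local} borrows the compactness argument of Dini's theorem \citep[Theorem 7.13]{rudin1976}. None of these ideas is new, and we prove what we need from each.

\section{Super-level-set regression}
\label{sec:main}

We follow the setting of \citet{braun2026}. Fix $\tau\in(0,1)$ and a class $\cG$ of measurable \emph{frontier functions} $G:\cX\times\cY\to\R$. Write $\Vol_G(t,X)$ for the Lebesgue measure of $\{y\in\cY:G(X,y)\le t\}$. These sets are nested, so $\Vol_G(t,X)$ is nondecreasing in $t$. For $\beta\in(0,1)$, let
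\[
q^G_\beta(X)=\inf\big\{t:\P(G(X,Y)\le t\mid X)\ge\beta\big\}.
\]
The problem to be solved is
\begin{equation}
\label{eq:problem}
\inf_{G\in\cG,\;q:\cX\to\R}\ \E\big[\Vol_G(q(X),X)\big]
\quad\text{s.t.}\quad q(X)\ge q^G_\tau(X)\ \text{ almost surely}.
\end{equation}
By monotonicity, $q=q^G_\tau$ is an optimal threshold for each $G$. Solving \eqref{eq:problem} thus amounts to minimizing
\[
J(G)=\E\big[\Vol_G(q^G_\tau(X),X)\big].
\]

\subsection{The surrogate objective}

Take positive sequences $\phi(n),\psi(n)\to0$, discarding the finitely many $n$ for which $[\tau-\phi(n),\tau+\psi(n)]$ is not contained in $(0,1)$. The \emph{window} and the surrogate are
\[
I_n^G(X)=\big[q^G_{\tau-\phi(n)}(X),\,q^G_{\tau+\psi(n)}(X)\big],
\qquad
J_n(G)=\E\left[\frac{\ind\{G(X,Y)\in I^G_n(X)\}}{\phi(n)+\psi(n)}\,\Vol_G\big(G(X,Y),X\big)\right].
\]
The regularity conditions are listed in Assumption~\ref{ass:reg}. The main ones say that on the window, for $n\ge n_0$, the score has conditional density at least $c(X)$ and the volume is $L(X)$-Lipschitz, with $M=\E[L(X)/c(X)]<\infty$. The following proposition (proof in Appendix~\ref{app:main}) is the theorem of \citet{braun2026}, with explicit bounds.

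\begin{proposition}[Convergence of the surrogate]
\label{prop:main}
Under Assumption~\ref{ass:reg}, for all $n\ge n_0$ and $G\in\cG$,
\begin{equation}
\label{eq:signed}
J(G)-M\phi(n)\ \le\ J_n(G)\ \le\ J(G)+M\psi(n).
\end{equation}
In particular, $J_n\to J$ uniformly on $\cG$. Any $G_n^*\in\argmin_{\cG}J_n$ satisfies
\begin{equation}
\label{eq:excess}
J(G_n^*)\le\inf_{\cG}J+M\big(\phi(n)+\psi(n)\big),
\end{equation}
and every limit point $G^*$ of $(G_n^*)$, with the threshold $q_\tau^{G^*}$, solves \eqref{eq:problem}.
\end{proposition}

\paragraph{Comparison with the original proof.}
The original argument is also elementary, and both proofs obtain the constant $M$ by multiplying a Lipschitz constant by the width of a window. The savings are in three places. Independence and nestedness replace the integral representation and the estimates on the integrated error. The inverse function theorem is replaced by the fact that an interval of length $\ell$ inside the window has conditional probability at least $c(X)\ell$. Finally, $J_n$ is eliminated from the comparison of minimizers before any limit is taken, so the convergence of $J_n(G_n^*)$ need not be studied. The original bound, $\sup_{\cG}|J_n-J|\le M\max(\phi(n),\psi(n))$, follows from \eqref{eq:signed}.

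\begin{remark}[Other objectives]
\label{rem:general}
\citet[Remark 3.2]{braun2026} note that the volume can be replaced by any function $h_G(t,X)$ satisfying the same conditions. Our proof covers this case, monotone or not, after changing one line (see the end of Appendix~\ref{app:main}). It gives $\sup_{\cG}|J_n-J|\le M\max(\phi(n),\psi(n))$, and limit points of minimizers of $J_n$ minimize $J$.
\end{remark}

\section{The role of the neighborhoods}
\label{sec:neighborhoods}

This section concerns the reading of the hypotheses and plays no part in the proof of Proposition~\ref{prop:main}. \citet{braun2026} require the density and Lipschitz bounds on a neighborhood of $q^G_\tau(X)$, uniformly in $G$, without specifying its size. Their proof applies both bounds on the whole window, inside an expectation over $X$ and a supremum over $G$. It therefore takes the neighborhood to contain the window from some index $n_0$ on, with $n_0$ independent of $X$ and $G$. Assumption~\ref{ass:reg} says this explicitly.

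We call \emph{local version} of Assumption~\ref{ass:reg} the weaker condition in which the window is replaced by an arbitrary neighborhood of $q^G_\tau(X)$, which may depend on $X$ and $G$. The next proposition (proof in Appendix~\ref{app:neighborhoods}) shows that the theorem cannot be read in this way, even if all the neighborhoods have the same radius.

\begin{proposition}[Failure for a general metric]
\label{prop:counter}
There are a distribution, a class $\cG$ and sequences $\phi,\psi$ that satisfy the local version of Assumption~\ref{ass:reg}, with neighborhoods of radius $1/2$ for all $X$ and $G$, such that $J_n$ does not converge uniformly to $J$ and the minimizers of $J_n$ converge to a function that does not minimize $J$.
\end{proposition}

In this example the metric ignores sets of probability zero, which still carry volume. The failure disappears when convergence in $\cG$ implies pointwise convergence (proof in Appendix~\ref{app:neighborhoods}). This includes the uniform metric, as well as parametric classes with the metric of their parameter, provided $\theta\mapsto G_\theta(x,y)$ is continuous.

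\begin{proposition}[Arbitrary neighborhoods]
\label{prop:local}
Suppose that the local version of Assumption~\ref{ass:reg} holds, with $M=\infty$ allowed, and that $G\mapsto G(x,y)$ is continuous on $\cG$ for every $(x,y)$. Then $J_n\to J$ uniformly on $\cG$, and every limit point of a sequence of minimizers of $J_n$ solves \eqref{eq:problem}.
\end{proposition}

\section{Conclusion}

The surrogate of super-level-set regression is a mean volume given an event that is independent of the covariates. Together with the nestedness of the regions, this reduces its convergence theorem to a comparison at the two ends of the window. Like the original theorem, our results concern population objectives with exact conditional quantiles. With estimated quantiles the independence is in general lost, and measuring the effect of this loss is a natural next question.

\appendix

\section{Proofs}

\subsection{Convergence of the surrogate}
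\label{app:main}

\begin{assumption}[Regularity, after \citealp{braun2026}]
\label{ass:reg}
The class $\cG$ is a compact metric space on which $J$ and all the $J_n$ are real-valued and continuous. There are an index $n_0$ and measurable functions $c>0$ and $L\ge0$ on $\cX$ such that the following hold, the first two for all $G\in\cG$, all $n\ge n_0$ and almost every $X$.
\begin{enumerate}[itemsep=0mm,topsep=1mm,leftmargin=6mm]
\item \textbf{Density:} Given $X$, the score $G(X,Y)$ has a density, which is at least $c(X)$ on $I_n^G(X)$.
\item \textbf{Volume:} The map $t\mapsto\Vol_G(t,X)$ is $L(X)$-Lipschitz on $I_n^G(X)$.
\item \textbf{Integrability:} $M=\E[L(X)/c(X)]<\infty$.
\end{enumerate}
\end{assumption}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix $G$ and $n\ge n_0$, and drop the arguments $n$ and $X$. Write $S=G(X,Y)$, $V=\Vol_G(\cdot,X)$, $q=q^G_\tau$ and $[a,b]=I_n^G$.

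Given $X$, the score $S$ has no atoms, so it falls in $[a,q]$ with probability $\phi$ and in $[q,b]$ with probability $\psi$. The density bound gives $c\,(q-a)\le\phi$ and $c\,(b-q)\le\psi$. As $V$ is nondecreasing and $L$-Lipschitz on $[a,b]$, on the event $A=\{a\le S\le b\}$ we have
\begin{equation}
\label{eq:chain}
V(q)-\phi\,\frac Lc\ \le\ V(a)\ \le\ V(S)\ \le\ V(b)\ \le\ V(q)+\psi\,\frac Lc .
\end{equation}
Since $\P(A\mid X)=\phi+\psi$ is constant, $A$ is independent of $X$ and $J_n(G)=\E[V(S)\mid A]$. The two outer terms of \eqref{eq:chain} are functions of $X$, so conditioning on $A$ does not change their means. Taking expectations given $A$ therefore yields \eqref{eq:signed}.

Applying \eqref{eq:signed} twice, we get for every $G\in\cG$
\begin{equation}
\label{eq:min}
J(G_n^*)\ \le\ J_n(G_n^*)+M\phi\ \le\ J_n(G)+M\phi\ \le\ J(G)+M(\phi+\psi).
\end{equation}
This is \eqref{eq:excess}. By continuity of $J$, every limit point of $(G_n^*)$ minimizes $J$, and so solves \eqref{eq:problem}.
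\end{proof}

Compactness of $\cG$ and continuity of $J_n$ were not used. They only ensure that minimizers and limit points exist.

For Remark~\ref{rem:general}, take $V=h_G(\cdot,X)$ and $\delta=\max(\phi,\psi)$. On $A$ we have $|S-q|\le\delta/c$, so \eqref{eq:chain} can be replaced by $|V(S)-V(q)|\le\delta L/c$, which is the pointwise estimate of \citet{braun2026}. The rest is unchanged, with $\delta$ in place of both $\phi$ and $\psi$ in \eqref{eq:signed} and \eqref{eq:min}.

\subsection{The role of the neighborhoods}
\label{app:neighborhoods}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $\tau=1/2$ and $\phi(n)=\psi(n)=1/n$ for $n\ge3$. Let $X$ take each value $x\in\{3,4,\dots\}$ with probability $p_x>0$. Let $\cY=[0,\infty)$, and let $Y$ be uniform on $[0,1]$ and independent of $X$.

We use functions $H$ such that $H(x,y)=y$ for $y\le1$ and $H(x,y)=2$ for $y>1$, except on finitely many disjoint intervals of $(1,\infty)$, called blocks, on each of which $H(x,\cdot)$ is constant. Then $H(X,Y)=Y$ almost surely, so $q^H_\beta=\beta$. If the blocks at $x$ have lengths $\ell_i$ and values $s_i$, then
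\[
\Vol_H(t,x)=t+\sum_i\ell_i\,\ind\{t\ge s_i\},\qquad t\in[0,1].
\]
For every $x$, give $H_1$ one block of value $0$ and length $7/8$, and give $H_\infty$ one block of value $0$ and length $1$. For each integer $k\ge3$, give $H_k$ no block at $x\ne k$, and two blocks of length $1/p_k$ at $x=k$, with values $\frac12-\frac1{2k}$ and $\frac12+\frac1k$. The class $\cG$ consists of the functions
\[
G_k(x,y)=x\,H_k(x,y)+1/k,\qquad k\in\{1,3,4,\dots,\infty\},
\]
where $1/\infty=0$. An increasing affine change of the score at each $x$ alters neither $J$ nor $J_n$, so both may be computed from $H_k$. We find
\[
J(G_1)=J_n(G_1)=\tfrac{11}8,\qquad J(G_\infty)=J_n(G_\infty)=\tfrac32,
\]
and, for $3\le k<\infty$, by averaging over $t\in[\frac12-\frac1n,\frac12+\frac1n]$,
\begin{equation}
\label{eq:example}
J(G_k)=\tfrac32,\qquad
J_n(G_k)=\tfrac32-\tfrac12\Big[\min\big(1,\tfrac nk\big)-\min\big(1,\tfrac n{2k}\big)\Big].
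\end{equation}

Equip $\cG$ with the metric of $L^\infty(\P_{X,Y})$. The distance between $G_k$ and $G_l$ is $|1/k-1/l|$, so $\cG$ is compact and $G_\infty$ is its only non-isolated point. Letting $k\to\infty$ in \eqref{eq:example} shows that $J$ and each $J_n$ are continuous. The open interval of radius $1/2$ around $q_\tau^{G_k}(x)$ corresponds to $|t-\frac12|<\frac1{2x}$ on the scale of $H_k$, and no block at $x$ has its value there. On this interval, the density of $G_k(x,Y)$ and the slope of $\Vol_{G_k}(\cdot,x)$ both equal $1/x$. The local version of Assumption~\ref{ass:reg} thus holds with $c(x)=L(x)=1/x$ and $M=1$.

The bracket in \eqref{eq:example} is at most $1/2$, with equality exactly when $k=n$. Hence $G_n$ is the unique minimizer of $J_n$, with $J_n(G_n)=\frac54=J(G_n)-\frac14$, and the convergence is not uniform. Moreover $G_n\to G_\infty$, while $J(G_\infty)>J(G_1)$.
\end{proof}

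\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $F_G(\cdot\mid x)$ be the conditional distribution function of the score. For almost every $x$ it is continuous, so $F_G(q^G_\beta(x)\mid x)=\beta$ and $q^G_\beta(x)$ is strictly increasing in $\beta$. The function
\[
W_G(\beta)=\E\big[\Vol_G(q^G_\beta(X),X)\big]
\]
is nondecreasing, and $W_G(\tau)=J(G)$. Let $J_n^-(G)$ and $J_n^+(G)$ be its means over $[\tau-\phi(n),\tau]$ and $[\tau,\tau+\psi(n)]$. Given $X$, the score has the law of $q^G_U(X)$ with $U$ uniform on $(0,1)$. Therefore
\begin{equation}
\label{eq:split}
\big(\phi(n)+\psi(n)\big)J_n=\phi(n)J_n^-+\psi(n)J_n^+.
\end{equation}
In particular $J_n^-$ and $J_n^+$ are finite. Both $J$ and $J_n$ lie between them, so $|J_n-J|\le D_n:=J_n^+-J_n^-$.

\emph{Each $D_n$ is continuous.} Put $R_G(x,y)=F_G(G(x,y)\mid x)$. For $\beta\ne R_G(x,y)$, we have $G(x,y)\le q^G_\beta(x)$ if and only if $\beta>R_G(x,y)$. By Tonelli's theorem, for any interval $B\subset(0,1)$,
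\[
\int_BW_G(\beta)\,d\beta=\E\int_{\cY}\operatorname{length}\big(B\cap(R_G(X,y),1)\big)\,dy .
\]
If $G_k\to G$, then $\ind\{G_k(x,y')\le G_k(x,y)\}\to\ind\{G(x,y')\le G(x,y)\}$ whenever $G(x,y')\neq G(x,y)$. For almost every $x$ and every $y$, the excluded $y'$ have conditional probability zero, so $R_{G_k}(x,y)\to R_G(x,y)$ by bounded convergence. Fatou's lemma now shows that $J_n^-$ and $J_n^+$ are lower semicontinuous. Their combination \eqref{eq:split} is continuous, so each is also upper semicontinuous.

\emph{For each $G$, $D_n(G)\to0$.} The density of the score is positive near $q^G_\tau(X)$, so $q^G_\beta(X)\to q^G_\tau(X)$ almost surely as $\beta\to\tau$. The volume is continuous at $q^G_\tau(X)$. Since $J_n^+(G)<\infty$, we have $W_G(\beta_0)<\infty$ for some $\beta_0>\tau$. Dominated convergence, with the bound $\Vol_G(q^G_{\beta_0}(X),X)$, shows that $W_G$ is continuous at $\tau$. Hence $D_n(G)\to0$.

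Now fix $\varepsilon>0$. The open sets $\{D_n<\varepsilon\}$ cover $\cG$, so finitely many of them do, say with indices $n_1,\dots,n_r$. For all large $m$ we have $\phi(m)\le\phi(n_i)$ and $\psi(m)\le\psi(n_i)$ for every $i$. Monotonicity of $W_G$ then gives $D_m\le\min_iD_{n_i}<\varepsilon$ on $\cG$, which proves uniform convergence. As in \eqref{eq:min}, $J(G_n^*)\le\inf_{\cG}J+2\sup_{\cG}|J_n-J|$, and continuity of $J$ gives the claim about limit points.
\end{proof}

\end{document}
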